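# A PCP Theorem for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel complexity of low-violation oracles, the primitive behind the adaptive sparsification framework of [Objois, Vladu '25]. Given a feasible linear program (LP), such an oracle returns a point that violates at most a $\mu$ fraction of the constraints. We show that this relaxation does not help parallel algorithms, even on very sparse programs.

Our main result is that, with three variables per inequality, it is P-hard under polylogarithmic-space reductions to distinguish feasible systems from systems in which every point violates more than 1% of the inequalities. With a larger constant number of variables per inequality, the same holds for any fraction below $1/2$. The thresholds three and $1/2$ are both optimal. Consequently, unless EXP = PSPACE, no deterministic low-violation oracle for sparse LPs has polylogarithmic depth. The proof combines an encoding of circuits by inequalities that survives the deletion of almost half of them with a three-query test for systems of linear equations over the reals.

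## 1 Introduction

Clarkson's algorithm [Cla95] solves an LP with many constraints through a sequence of small sampled subproblems. Objois and Vladu [OV25] identified what this algorithm, and Assadi's algorithm for matchings [Ass25], need from a subproblem: a point that violates constraints of small total weight. They call a routine supplying such points a *low-violation oracle*. They note that finding a set of points which violates each constraint rarely is a relaxation of solving the LP. However, each of their oracles calls an LP solver.

There is reason to hope that the solver can be avoided. Linear programming is P-complete, already with three variables per inequality [DLR79, GHR95], and so is approximating its optimal value [Ser91, Meg92]. But the standard hard instances simulate a circuit gate by gate, and ignoring a single gate destroys them. Horn satisfiability, which is also P-complete, does become easy when violations are allowed. In a satisfiable formula, each round of unit propagation permanently satisfies all currently violated clauses. Within $1/\mu$ rounds, at most a $\mu$ fraction is violated.

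Classical hardness of approximation does not settle the matter. The NP-hardness results for satisfying many linear inequalities [AK95, GR09] concern infeasible systems. The PCP theorems over the reals [BM15, Sta26] use nonlinear constraints. Parallel hardness results for learning halfspaces require a vanishing error [VL92], or apply only to boosting [LS13].

This leaves a basic question:

> *Is satisfying 99% of the constraints of a sparse feasible LP any easier than satisfying all of them?*

### 1.1 Our Contributions

We show that, for parallel algorithms, it is not. Throughout, a system is a list of inequalities, with repetitions allowed.

**Theorem 1.** *There is a deterministic polylogarithmic-space algorithm that maps a Boolean circuit with fixed inputs to an integer system $Ax\le b$ of $n$ inequalities, in which every row of $A$ has $\ell_1$ norm at most $3$, such that:*

1. *if the circuit outputs $1$, the system is feasible;*
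2. *if the circuit outputs $0$, every real vector $x$ violates more than $n/100$ inequalities.*

We know of no earlier hardness result that allows a constant fraction of violations in feasible systems of bounded row-sparsity. Longer rows give the best possible fraction.

**Theorem 2.** *For every constant $\delta\in(0,1/2)$, Theorem 1 holds with $(1/2-\delta)n$ in place of $n/100$, for integer matrices with $O(\delta^{-1}\log\delta^{-1})$ nonzero entries per row.*

**Low-Violation Oracles.** These gaps transfer directly to the objects of [OV25].

**Corollary 3.** *Suppose that a deterministic polylogarithmic-space algorithm implements a $(0,1/100)$-low-violation oracle for feasible LPs of row-sparsity $3$. Then $\mathrm P\subseteq\mathrm{DSPACE}(\mathrm{polylog})$, and hence $\mathrm{EXP}=\mathrm{PSPACE}$. The same holds for $(0,1/2-\delta)$-oracles with the row-sparsity of Theorem 2, and for the low-violation solution set problem with either choice of parameters.*

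This covers uniform circuits of polylogarithmic depth and quasi-polynomial size.

**Optimality.** Systems with two variables per inequality can be solved exactly with such resources [LMR90]. The fraction $1/2$ is achievable for every feasible system. Indeed, take a vector $v$ orthogonal to no nonzero row. For large $\lambda$, each nonzero row is satisfied by one of $\pm\lambda v$. Table 1 summarizes the picture.

| Paper | Row-sparsity | Violations allowed | Parallel complexity |
|---|---|---|---|
| [LMR90] | 2 | none | polylogarithmic depth, quasi-polynomial work |
| folklore | any | $1/2$ | in NC |
| [DLR79, GHR95] | 3 | none | P-complete |
| Theorem 1 | 3 | $1/100$ | P-hard |
| Theorem 2 | $O(\delta^{-1}\log\delta^{-1})$ | $1/2-\delta$ | P-hard |

*Table 1: Finding a point with few violations in a feasible system. The last two rows use polylogarithmic-space reductions.*

*Remark.* The results have two limitations. Our systems have quasi-polynomial size, so we do not obtain P-completeness under logarithmic-space reductions. They are also badly conditioned, and we treat only the tolerance $\varepsilon=0$, which is the setting of Clarkson's algorithm.

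### 1.2 Overview of Approach

The usual way to amplify a gap is to add up several constraints with random coefficients. For inequalities this fails, because the slack of one hides the violation of another. We therefore treat inequalities and equations separately.

**Robust inequalities.** We first assume that equations cannot be violated. We follow the circuit through hash values of its state, and store each value as an indicator vector. Following a computation through distributions of hash values is an idea from refereed games [FK97] and no-signaling proofs [KRR14]. Those constructions tolerate small numerical errors, whereas we must tolerate deleted constraints.

Consider the first vector that is wrong. Its error has zero sum on every fiber of a family of hash functions. As in sparse recovery with expanders [BGIKS08], such an error has large support. We arrange for this support to be much larger than the total number of vectors. A sparse random nonnegative combination of coordinates then misses every correct entry but meets the error. Geometric weights keep later errors from interfering, so that the combination is negative about half of the time.

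**Local tests for equations.** We then enforce the equations, and read off the left-hand sides of the inequalities, using three variables per constraint. The multilinearity test [BFL91, FGLSS96] and the sum-check protocol [LFKN92] are linear, and give an inverse-polylogarithmic gap. We raise it to a constant by storing sums of polylogarithmically many variables. This is a form of direct sum testing [DDGKS17, BP21], which we analyze by self-correction in the manner of [BLR93].

### 1.3 Organization

Section 2 fixes the notation and the model. Section 3 constructs the robust inequalities, and Section 4 the local tests. Section 5 combines them to prove the main results. The proofs of two lemmas are deferred to the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1_\lambda$ for the indicator vector of $\lambda$, and $\odot$ for the entrywise product. For a map $\pi:\Sigma\to\Sigma'$ and $z\in\mathbb R^\Sigma$, the vector $\pi_*z\in\mathbb R^{\Sigma'}$ lists the sums of $z$ over the fibers of $\pi$. Unions of multisets are written additively. In the proofs, $\delta\le 1/100$ is a constant with $1/\delta$ an integer.

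We use the definitions of [OV25], with zero objective and domain $\mathbb R^d$.

**Definition 1.** Given a feasible system $Ax\le b$ and a distribution on its constraints, a *$(0,\mu)$-low-violation oracle* returns a point whose violated constraints have total probability at most $\mu$. The *low-violation solution set problem* asks for a list of points such that each constraint is violated by less than a $\mu$ fraction of them.

### 2.2 Complexity Model

A circuit has $T$ NAND gates acting on $2^\ell>T$ cells, where $\ell=O(\log T)$. Its initial state is $s_0=0\in\mathbb F_2^{2^\ell}$. Gate $t$ reads cells $a_t,a'_t<t$ and sets
$$s_t=s_{t-1}+\big(1+s_{t-1}[a_t]\,s_{t-1}[a'_t]\big)\mathbf 1_t .$$
The output is $s_T[T]$. Computing it is P-complete [GHR95]. By padding, we assume that $\ell$ is large in terms of $\delta$.

*Polylogarithmic* means $\ell^{O(1)}$, and *quasi-polynomial* means $2^{\ell^{O(1)}}$. A construction is *efficient* if it runs in polylogarithmic space. Efficient constructions have quasi-polynomial output and are closed under composition. An integer system is *small* if its dimensions and its entries are at most quasi-polynomial.

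### 2.3 Linear Algebra

**Lemma 4.** *Let $G$ be an integer matrix with $d$ columns and entries of absolute value at most $H\ge1$. If $Gx=g$ is solvable, then every $x$ is within $\ell_\infty$ distance $d!\,H^d\,\|Gx-g\|_\infty$ of a solution.*

*Proof.* Take a maximal nonsingular submatrix. Correct its equations by changing only its variables, and apply Cramer's rule. The remaining equations then hold because the system is consistent. ∎

**Lemma 5.** *For a prime $P$ and $\alpha\in\{0,\dots,P-1\}$, let $p_\alpha=(\alpha^i\bmod P)_{0\le i<N}\in\mathbb Z^N$. A nonzero vector in $\mathbb R^N$ is orthogonal to fewer than $N$ of the $p_\alpha$.*

*Proof.* Any $N$ of them form a Vandermonde matrix modulo $P$, whose determinant is therefore a nonzero integer. ∎

## 3 Robust Inequalities

In this section, equations are hard constraints and only inequalities may be violated. Our goal is the following theorem.

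**Theorem 6.** *From a circuit, one can efficiently construct a small system $Ez=e$ and a small list of pairs of linear forms $(F_j^+,F_j^-)$ with the following properties.*

1. *If the output is $1$, some solution $z$ has $F_j^\pm(z)\ge0$ for all $j$.*
2. *If the output is $0$, then for every solution $z$, all but a $\delta$ fraction of the pairs satisfy*
$$F_j^+(z)\ne0\quad\text{and}\quad |F_j^+(z)+F_j^-(z)|\le \tfrac1{10}|F_j^+(z)|. \tag{1}$$

In a pair satisfying (1), exactly one value is negative.

### 3.1 Recovery Schedules

**Definition 2.** A family of maps $\pi_1,\dots,\pi_q$ on a set $\Sigma$ is *$K$-isolating* if every $X\subseteq\Sigma$ with $1\le|X|\le K$ has $|\pi_y(X)|>|X|/2$ for some $y$.

A *schedule* is a sequence of nodes $c=1,\dots,M$, each with a finite alphabet $\Sigma_c$ and a *true label* $\lambda_c\in\Sigma_c$. Every node has one of three types.

- *Source:* the label $\lambda_c$ is given.
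- *Image:* a node $c'<c$ and a map $\phi$ are given, with $\lambda_c=\phi(\lambda_{c'})$.
- *Recovery:* nodes $c_1,\dots,c_q<c$ and a $K$-isolating family $\pi_y:\Sigma_c\to\Sigma_{c_y}$ are given, with $\pi_y(\lambda_c)=\lambda_{c_y}$ for all $y$.

The description of a schedule includes the true labels of its sources only. The next lemma, proved in Appendix A, provides a schedule in which $K$ far exceeds the number of nodes.

**Lemma 7.** *From a circuit, one can efficiently construct a schedule in which $K$ and $N=\sum_c|\Sigma_c|$ are quasi-polynomial, $K\ge36Mq/\delta^2$, and the last node has alphabet $\{0,1\}$ and true label equal to the output.*

### 3.2 From Schedules to Inequalities

*Proof of Theorem 6.* Take the schedule of Lemma 7, a quasi-polynomial prime $P\ge\max\{K,4MqN/\delta\}$, and $\Lambda=2^{P^2}$.

**Equations.** Node $c$ has a vector of variables $z_c\in\mathbb R^{\Sigma_c}$. According to its type, we impose
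$$z_c=\mathbf 1_{\lambda_c},\qquad z_c=\phi_*z_{c'},\qquad\text{or}\qquad (\pi_y)_*z_c=z_{c_y}\ \text{ for all }y.$$
We also impose $z_M(0)=0$. Finally, we introduce variables $\hat z_c=\Lambda^{M-c}z_c$ by chains of doubling equations, so that the system remains small. Let $\hat z\in\mathbb R^N$ be their concatenation.

**Linear forms.** A *fiber* is a set $\pi_y^{-1}(\lambda)$, indexed by a recovery node $c$, an index $y$, and a label $\lambda\in\Sigma_{c_y}$. Number the fibers by distinct residues $\iota$ modulo $P$. For uniformly random residues $\beta,\beta'$, select fiber $\iota$ if
$$(\beta\iota+\beta')\bmod P<\lceil 8P/(\delta K)\rceil .$$
The selections are pairwise independent, each with probability between $8/(\delta K)$ and $9/(\delta K)$. Let $\chi\in\{0,\dots,q\}^N$ be the sum of the indicator vectors of the selected fibers. For each triple $j=(\beta,\beta',\alpha)$, define
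$$F_j^\pm(z)=\big\langle P\chi\pm\chi\odot p_\alpha,\ \hat z\big\rangle .$$

**Output 1.** The vectors $z_c=\mathbf 1_{\lambda_c}$ solve the equations. The forms have nonnegative coefficients, so their values are nonnegative.

**Output 0.** Let $z$ be any solution. Its weighted error is $\hat z_c-\Lambda^{M-c}\mathbf 1_{\lambda_c}$ at node $c$. This error is nonzero at node $M$, since $\lambda_M=0$ and $z_M(0)=0$. Let $\Gamma>0$ be its $\ell_\infty$ norm over all nodes, and let $g\in\mathbb R^N$ be the error divided by $\Gamma$.

The true labels satisfy all the node equations. Hence, according to the type of $c$,
$$g_c=0,\qquad g_c=\Lambda^{c'-c}\phi_*g_{c'},\qquad\text{or}\qquad(\pi_y)_*g_c=\Lambda^{c_y-c}g_{c_y}. \tag{2}$$
So, up to residuals of size $N/\Lambda$, the vector $g$ solves the homogeneous system
$$g_c=0\ \text{ at source and image nodes},\qquad g\ \text{sums to zero on every fiber}. \tag{3}$$

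Put $C=N!\,(qP)^N$ and $\eta=1/(2C)$. Our choice of $\Lambda$ gives $P^2/\Lambda\le\eta/100$. Let $J$ be the set of triples with $|\langle\chi\odot p_\alpha,g\rangle|\le\eta$. We claim that $J$ has density at most $\delta/2$.

Apply Lemma 4 to (3) together with the equations $\langle\chi\odot p_\alpha,g\rangle=0$ for the triples in $J$. It yields an exact solution $g'$ within distance $1/2$ of $g$. Since $\|g\|_\infty=1$, we have $g'\ne0$.

Choose a recovery node $c$ with $g'_c\neq 0$, and let $X$ be the support of $g'_c$. Every fiber that meets $X$ contains at least two of its points, so $|\pi_y(X)|\le|X|/2$ for all $y$. By isolation, $|X|>K$. Applying isolation to a $K$-element subset of $X$ shows that more than $K/2$ fibers meet $X$.

By Chebyshev's inequality, none of these fibers is selected with probability at most $\delta/4$. If one is selected, then $\chi\odot g'\ne0$. By Lemma 5, the inner product $\langle p_\alpha,\chi\odot g'\rangle$ then vanishes with probability at most $N/P\le\delta/4$. It vanishes on all of $J$, which proves the claim.

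At most $Mq$ fibers contain a true label, and one of them is selected with probability at most $9Mq/(\delta K)\le\delta/4$. Take a triple outside $J$ for which this does not happen. Then $\chi$ vanishes on all true labels, so
$$F_j^\pm(z)/\Gamma=P\langle\chi,g\rangle\pm\langle\chi\odot p_\alpha,g\rangle .$$
There are at most $P$ fibers, so by (2) the first term has absolute value at most $P^2/\Lambda\le\eta/100$. The second has absolute value greater than $\eta$. This gives (1). ∎

## 4 Local Tests for Linear Equations

We now make the equations robust as well. The result is a PCP of proximity over the reals in which every test is linear.

**Theorem 8.** *Given a small system $Ez=e$ and a small matrix $F$, one can efficiently construct two objects in new variables $x$:*

- *a small list of equations, each with integer coefficients of $\ell_1$ norm at most $3$;*
- *for each row $j$ of $F$ and each $\omega$ in a common index set, a **readout** $D_{j,\omega}(x)$, which is a difference of two variables.*

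*They have the following properties.*

1. *For every solution $z$, some $x$ satisfies all the equations and has $D_{j,\omega}(x)=(Fz)_j$ for all $j,\omega$.*
2. *If $x$ violates at most a $\tau\le1/30$ fraction of the equations, then some solution $z$ has $D_{j,\omega}(x)=(Fz)_j$ for all but a $4\tau+5\delta$ fraction of the pairs $(j,\omega)$.*

### 4.1 An Inverse-Polylogarithmic Gap

We start from a weaker statement, proved in Appendix B. Let $n_1$ be the number of rows of $F$. Given a list of three-term equations, let $\nu$ be the distribution of the variable in a random position of a random equation.

**Lemma 9.** *One can efficiently construct a small list of equations $w_i+w_{i'}+w_{i''}=\mathrm{const}$, distinguished variables $u_1,\dots,u_{n_1}$ among the $w_i$, and an inverse-polylogarithmic number $\gamma$ such that:*

1. *for every solution $z$ of $Ez=e$, some $w$ satisfies all the equations and has $u=Fz$;*
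2. *if $w$ violates at most a $\gamma$ fraction of the equations, then some solution $z$ has $u_j=(Fz)_j$ for all but a $2\delta$ fraction of the indices $j$;*
3. *$\nu(u_j)\ge\gamma/n_1$ for every $j$.*

### 4.2 Amplifying the Gap

Set $t=\lceil3/\gamma\rceil$, $L=64t^3/\delta^4$ and $\eta=\delta^2/(4t)$. Let $\nu^s$ be the distribution of a multiset of $s$ independent draws from $\nu$. A *background* is a multiset drawn from $\nu^l$, with $l$ uniform in $\{L+1,\dots,2L\}$.

**Claim 1.** *Let $\varphi$ map multisets to $[0,1]$, let $s\le t$, and let $X$ be a background. For $B\sim\nu^s$, except with probability $\eta/\delta$, we have $\mathbb E_X\varphi(X+B)\le\mathbb E_X\varphi(X)+\delta$.*

*Proof.* Assume $s\ge1$. Fix the size $l$ of $X$, and let $\varphi_l$ be the mean of $\varphi$ under $\nu^l$. The $l+s$ draws in $X+B$ contain at least $L/t$ disjoint blocks of size $s$. The centered conditional expectations of $\varphi$ given these blocks are orthogonal projections of $\varphi$ onto mutually orthogonal subspaces. By symmetry they have equal variance, which is therefore at most $t/L$. Hence
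$$\mathbb E_B\big|\mathbb E_{X\sim\nu^l}\varphi(X+B)-\varphi_{l+s}\big|\le\sqrt{t/L}.$$
The averages of $\varphi_{l+s}$ and of $\varphi_l$ over $l$ differ by at most $t/L$. Since $\sqrt{t/L}+t/L\le\eta$, Markov's inequality gives the claim. ∎

*Proof of Theorem 8.*

**Construction.** Create a variable $x_X$ for every multiset $X$ of at most $4L+t$ variables of Lemma 9. Consider the following experiment.

1. Draw independent backgrounds $X$ and $Y$.
2. Draw $t$ independent random equations of Lemma 9, order the terms of each at random, and keep each equation with probability $1/2$.
3. Let $B_1,B_2,B_3$ be the multisets of first, second and third terms of the kept equations. Let $\beta$ be the sum of their right-hand sides.

By also drawing the elements that go unused, we make the outcomes equally likely. There are quasi-polynomially many outcomes. For each one, we list
$$\begin{aligned}
x_X+x_Y&=x_{X+Y}&&\text{(six copies)},\\
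x_X+x_{B_1}&=x_{X+B_1}&&\text{(three copies)},\\
x_{B_1}+x_{B_2}+x_{B_3}&=\beta&&\text{(one copy)}.
\end{aligned}$$
The readouts are $x_{X+u_j}-x_X$, indexed by $j$ and by the outcome.

Write $w(X)=\sum_{i\in X}w_i$. Property 1 follows by setting $x_X=w(X)$, with $w$ given by Lemma 9.

**Decoding.** Let $\tau_1,\tau_2,\tau_3$ be the probabilities that $x$ violates the three types of equation. Then $6\tau_1+3\tau_2+\tau_3\le10\tau$. Put $\tau'=2\tau_1+2\delta$, which is less than $1/7$. Define
$$\Delta_B(X)=x_{X+B}-x_X,\qquad \varphi(X)=\Pr_Y[x_X+x_Y\ne x_{X+Y}].$$
Let $\operatorname{val}(B)$ be a most likely value of $\Delta_B(X)$ for a background $X$, and set $w_i=\operatorname{val}(\{i\})$.

Call $B$ *good* if $\mathbb E_X\varphi(X+B)\le\tau_1+\delta$. By Claim 1, a draw from $\nu^s$ with $s\le t$ is good except with probability $\eta/\delta$.

If the first equation holds for both pairs $(X+B,Y)$ and $(Y+B,X)$, then $\Delta_B(X)=\Delta_B(Y)$. For good $B$, this fails with probability at most $\tau'$. Therefore
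$$\Pr_X[\Delta_B(X)\ne\operatorname{val}(B)]\le\tau'\qquad\text{for every good }B. \tag{4}$$

**Additivity.** Draw $B\sim\nu^s$ with $s<t$, and independently $i\sim\nu$. Except with probability $4\eta/\delta$, the multisets $B$, $\{i\}$ and $B+i$ are good, and
$$\Pr_X[\Delta_B(X+i)\ne\operatorname{val}(B)]\le\tau'+\delta .$$
The last bound is Claim 1 applied to the indicator of the event in (4). Now
$$\Delta_{B+i}(X)=\Delta_B(X+i)+\Delta_{\{i\}}(X).$$
Since $3\tau'+\delta<1$, for some $X$ these three terms equal $\operatorname{val}(B+i)$, $\operatorname{val}(B)$ and $w_i$. Thus $\operatorname{val}(B+i)=\operatorname{val}(B)+w_i$.

Take a union bound over prefixes. For every $s\le t$, a draw $B\sim\nu^s$ is good and has $\operatorname{val}(B)=w(B)$, except with probability $4t\eta/\delta=\delta$.

**The decoded vector satisfies most equations.** Given the number $s$ of kept equations, each of $B_1,B_2,B_3$ has distribution $\nu^s$. By (4) and the second type of equation, $x_{B_h}\ne w(B_h)$ has probability at most $\tau_2+\tau'+\delta$ for each $h$. Hence
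$$\Pr[w(B_1)+w(B_2)+w(B_3)\ne\beta]\le\tau_3+3(\tau_2+\tau'+\delta)\le10\tau+9\delta<0.43 .$$
Suppose that $w$ violated more than a $\gamma$ fraction of the equations of Lemma 9. One of the $t$ drawn equations would be violated with probability at least $1-e^{-3}$. The sum of a random subset of their residuals would then be nonzero with probability at least $1/2$. As $(1-e^{-3})/2>0.47$, this is a contradiction. So property 2 of Lemma 9 provides a solution $z$.

**Readouts.** By property 3 of Lemma 9, the singleton $\{u_j\}$ fails to be good for at most an $\eta/(\delta\gamma)\le\delta$ fraction of the indices $j$. Together with (4), the fraction of readouts that differ from $(Fz)_j$ is at most $\delta+\tau'+2\delta\le4\tau+5\delta$. ∎

## 5 Applications

We apply Theorem 8 to the system of Theorem 6, letting $F$ have all the forms $F_j^\pm$ as rows. We write $D^\pm_{j,\omega}$ for the two readouts of pair $j$.

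### 5.1 Three Variables per Inequality

*Proof of Theorem 1.* Take $\delta=1/100$. Write each equation of Theorem 8 as two opposite inequalities, and require each readout to be nonnegative. Repeat rows so that these two groups make up $3/4$ and $1/4$ of the list. If the output is $1$, the system is feasible.

Suppose that the output is $0$ and that $x$ violates at most $1/100$ of the list. A violated equation violates one of its two inequalities. So the fraction $\tau$ of violated equations satisfies $3\tau/8\le1/100$, and $\tau<1/30$.

By Theorem 8, there is a solution $z$ with which all but a $0.19$ fraction of the readouts agree. By Theorem 6, at least a $0.49$ fraction of the entries of $Fz$ are negative. So at least a $0.3$ fraction of the readouts are negative. These make up more than $1/100$ of the list, a contradiction. ∎

### 5.2 The Threshold One Half

*Proof of Theorem 2.* We prove the bound $1/2-12\delta$, and the theorem follows by rescaling $\delta$.

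Solvability of $Ez=e$ can be tested efficiently by computing ranks [Mul87]. If there is no solution, the output is $0$, and we print the system $x_1\le0,\ x_1\ge1$. Otherwise the equations of Theorem 8 are solvable too. Let $d$ be their number of variables, let $C=d!\,3^d$, and let $\Lambda=2^{d^2+10}$, so that $\Lambda\ge50C$.

**Construction.** Let $r=\lceil\delta^{-1}\ln\delta^{-1}\rceil$. Choose, uniformly and independently:

- a pair $(j,\omega)$;
- $r$ equations, with residuals $\rho_1(x),\dots,\rho_r(x)$;
- integers $c_1,\dots,c_r$ and $i$ in $\{1,\dots,1/\delta\}$.

Put $\rho=\sum_hc_h\rho_h$. For each choice, list the four inequalities
$$D^+_{j,\omega}(x)\ge\pm\Lambda4^i\rho(x),\qquad D^-_{j,\omega}(x)\ge\pm\Lambda4^i\rho(x).$$
Each has at most $3r+2$ variables. If the output is $1$, all of them can be satisfied.

**Output 0.** Fix $x$. Let $\theta\ge0$ be the least number such that at most a $\delta$ fraction of the residuals exceed $\theta$ in absolute value. Then at least a $\delta$ fraction have absolute value at least $\theta$. One of these is drawn except with probability $\delta$. In that case, at most two values of its coefficient give $|\rho|<\theta$. So $|\rho|\ge\theta$ except with probability $3\delta$.

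By Lemma 4, some $x'$ within distance $C\theta$ of $x$ satisfies exactly all the equations whose residual at $x$ is at most $\theta$ in absolute value. Apply Theorem 8 to $x'$ with $\tau=\delta$, and then Theorem 6. Except with probability $2\cdot9\delta+\delta$, the two readouts at $x'$ satisfy (1).

Assume that neither exception occurs. Write $D^\pm$ for the readouts at $x$, and put $R=\Lambda4^i|\rho|\ge50C\theta$. Each readout moves by at most $2C\theta$ between $x'$ and $x$, so
$$|D^++D^-|\le\tfrac1{10}|D^+|+5C\theta\le\tfrac1{10}|D^+|+\tfrac1{10}R. \tag{5}$$
Suppose that three of the four inequalities hold. Then the larger readout $D$ is at least $R$, and the smaller is at least $-R$. In particular $|D^+|\le D$. By (5), $D-R\le(D+R)/10$, and so
$$R\le D\le2R .$$
If $\rho\ne0$, this holds for at most one value of $i$. If $\rho=0$, it forces $D^+=0$. But then $\theta=0$ and $x'=x$, contradicting (1).

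Thus at least two of the four inequalities are violated, except with probability $23\delta$. The violated fraction is at least $(1-23\delta)/2>1/2-12\delta$. ∎

### 5.3 Low-Violation Oracles

*Proof of Corollary 3.* Given a circuit, construct the system of Theorem 1 or Theorem 2. Run the oracle on it with the uniform distribution. Enforce the oracle's space bound, and the resulting time bound, because the system may be infeasible. Accept if it returns a point that violates at most $\mu n$ constraints. This decides the output of the circuit in polylogarithmic space.

For the solution set problem, check each returned point in turn. By averaging, a valid list contains a point that violates fewer than $\mu n$ constraints.

Hence $\mathrm P\subseteq\mathrm{DSPACE}(\mathrm{polylog})$, and padding gives $\mathrm{EXP}=\mathrm{PSPACE}$. ∎

## References

- [AK95] E. Amaldi, V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.*, 1995.
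- [Ass25] S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *TheoretiCS*, 2025.
- [BFL91] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity*, 1991.
- [BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- [BM15] M. Baartse, K. Meer. The PCP theorem for NP over the reals. *Found. Comput. Math.*, 2015.
- [BP21] A. Bogdanov, G. Prakriya. Direct sum and partitionability testing over general groups. *ICALP*, 2021.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
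- [DDGKS17] R. David, I. Dinur, E. Goldenberg, G. Kindler, I. Shinkar. Direct sum testing. *SIAM J. Comput.*, 2017.
- [DLR79] D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 1979.
- [FGLSS96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.
- [FK97] U. Feige, J. Kilian. Making games short. *STOC*, 1997.
- [GHR95] R. Greenlaw, H. Hoover, W. Ruzzo. *Limits to Parallel Computation*. Oxford University Press, 1995.
- [GR09] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.
- [KRR14] Y. Kalai, R. Raz, R. Rothblum. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.
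- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- [LMR90] G. Lueker, N. Megiddo, V. Ramachandran. Linear programming with two variables per inequality in poly-log time. *SIAM J. Comput.*, 1990.
- [LS13] P. Long, R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.
- [Meg92] N. Megiddo. A note on approximate linear programming. *Inform. Process. Lett.*, 1992.
- [Mul87] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
- [OV25] É. Objois, A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.
- [Ser91] M. Serna. Approximating linear programming is log-space complete for P. *Inform. Process. Lett.*, 1991.
- [Sta26] J. Stade. Probabilistically checkable proofs for the existential theory of the reals. arXiv:2605.23517, 2026.
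- [VL92] J. Vitter, J.-H. Lin. Learning in parallel. *Inform. and Comput.*, 1992.

## A Proofs of Section 3

### A.1 Isolating Hash Functions

We use the case $h=2$ of the expander of Guruswami, Umans and Vadhan.

**Theorem 10** ([GUV09, Theorem 3.3]). *Identify $\mathbb F_q^{n}$ with the polynomials of degree less than $n$, and fix an irreducible polynomial $\Phi$ of degree $n$. For $y\in\mathbb F_q$, let*
$$h_y(f)=\big((f^{2^i}\bmod \Phi)(y)\big)_{0\le i<\kappa}\in\mathbb F_q^\kappa .$$
*Every $X\subseteq\mathbb F_q^n$ with $|X|\le2^\kappa$ satisfies $\sum_y|h_y(X)|\ge(q-(n-1)\kappa)|X|$.*

Take $\kappa=\ell^2$, $K=2^\kappa$ and $n=3\kappa$. Let $q$ be the power of two in $[\kappa^4,2\kappa^4)$, and put $k=\kappa\log_2q$. Squaring is additive in characteristic two, so each $h_y$ is an $\mathbb F_2$-linear map $\mathbb F_2^{3k}\to\mathbb F_2^k$. We apply it to shorter vectors by padding them with zeros.

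**Claim 2.** *Applied column by column, the maps $h_y$ are $K$-isolating on binary matrices with at most $3k$ rows and at most $k+2$ columns.*

*Proof.* First let $X$ be a nonempty set of at most $K$ vectors. At least $2|h_y(X)|-|X|$ of them are alone in their fiber under $h_y$. By Theorem 10, some element of $X$ is alone for all but a $6\kappa^2/q$ fraction of the $y$.

Now let $X$ be a nonempty set of at most $K$ matrices. Choose such an element among their first columns, and keep only the matrices with that first column. Repeat with the second column, and so on, until a single matrix remains.

Compare this matrix with any other member of $X$ at the first column where they differ. This shows that it is alone in its fiber for all but a $6(k+2)\kappa^2/q<1/2$ fraction of the $y$. Removing it and using induction on $|X|$ gives $\mathbb E_y|h_y(X)|>|X|/2$. ∎

### A.2 Proof of Lemma 7

We regard a state as a tensor in $(\mathbb F_2^2)^{\otimes\ell}$, with one factor per address bit. We hash its first factors from the left and its remaining factors from the right. Moving the boundary between them brings the inputs of a gate into view.

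**Left hashes.** For each word $u\in\mathbb F_q^i$, we define a linear map $L_u:(\mathbb F_2^2)^{\otimes i}\to\mathbb F_2^k$ by
$$L_\emptyset(x)=(x,0,\dots,0),\qquad L_{uy}=h_y\circ(L_u\otimes I_2).$$

**Right hashes.** Fix a gate reading cells $a$ and $a'$, whose address bits are $a[i]$ and $a'[i]$. For $\sigma^0,\sigma^1\in\mathbb F_2^{k+2}$, put
$$h'_{i,y}(\sigma^0,\sigma^1)=\big(h_y(\sigma^0,\sigma^1),\ \sigma^{a[i]}_{k+1},\ \sigma^{a'[i]}_{k+2}\big).$$
For each word $v\in\mathbb F_q^{\ell-i}$, we define $R_v:(\mathbb F_2^2)^{\otimes(\ell-i)}\to\mathbb F_2^{k+2}$ by
$$R_\emptyset(x)=(0,\dots,0,x,x),\qquad R_{yv}=h'_{i,y}\circ(I_2\otimes R_v).$$
By induction, when $|v|=\ell$, the last two entries of $R_v(s)$ are $s[a]$ and $s[a']$.

**Views.** Define
$$V_{u,v}=L_u\otimes R_v\quad(|u|+|v|=\ell),\qquad W_{u,v}=L_u\otimes I_2\otimes R_v\quad(|u|+|v|=\ell-1).$$
With $i=|u|+1$, we have
$$V_{uy,v}=(h_y\otimes I)\,W_{u,v},\qquad V_{u,yv}=(I\otimes h'_{i,y})\,W_{u,v}.$$
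The families $h_y\otimes I$ and $I\otimes h'_{i,y}$ are both $K$-isolating by Claim 2. For the second, we use the claim on transposed matrices. It applies because $2(k+2)\le3k$, and the two extra entries can only enlarge the image of a set.

**The schedule.** We name each node by its true label. Its alphabet is the codomain of the corresponding view. The sources are $V_{u,\emptyset}(s_0)=0$ for $u\in\mathbb F_q^\ell$. The maps $V_{u,\emptyset}$ do not depend on the gate. Given the nodes $V_{u,\emptyset}(s_{t-1})$, we process gate $t$ in three steps.

1. For $|u|=\ell-1,\dots,0$ and all $u,v$ with $|u|+|v|=\ell-1$, add $W_{u,v}(s_{t-1})$ as a recovery node from the nodes $V_{uy,v}(s_{t-1})$. Add its images $V_{u,yv}(s_{t-1})$.
2. For each $v\in\mathbb F_q^\ell$, add the image node
$$V_{\emptyset,v}(s_t)=V_{\emptyset,v}(s_{t-1})+\big(1+s_{t-1}[a_t]\,s_{t-1}[a'_t]\big)V_{\emptyset,v}(\mathbf 1_t).$$
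This is a function of $V_{\emptyset,v}(s_{t-1})$, which contains both input bits as entries.
3. For $|u|=0,\dots,\ell-1$ and all $u,v$ with $|u|+|v|=\ell-1$, add $W_{u,v}(s_t)$ as a recovery node from the nodes $V_{u,yv}(s_t)$. Add its images $V_{uy,v}(s_t)$.

This produces the nodes $V_{u,\emptyset}(s_t)$. Finally, we add the output bit as an image of one of the nodes $V_{\emptyset,v}(s_{T-1})$ created for gate $T$.

**Size.** There are $M=O(T\ell q^\ell)=2^{O(\ell\log\ell)}$ nodes, while $K=2^{\ell^2}$. So $K\ge36Mq/\delta^2$ for large $\ell$. Every alphabet has size $2^{O(k^2)}$. All the maps can be computed in polylogarithmic space, with the irreducible polynomials found by exhaustive search. ∎

## B Proofs of Section 4

Pad $z$ to length $2^m$, where $m\geq1$ is polylogarithmic. Let $\tilde z$ be the multilinear polynomial with values $z$ on $\{0,1\}^m$. Put $Q=100m$ and $G=\{0,\dots,Q-1\}$.

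### B.1 Multilinearity over the Reals

The following is the argument of [BFL91, FGLSS96], included here for real-valued tables. For $Z:G^j\to\mathbb R$, let $\beta_i(Z)$ be the fraction of lines in direction $i$ on which $Z$ is not affine. Let $\beta(Z)=\sum_i\beta_i(Z)$.

**Claim 3.** *If $j\le m$ and $\beta(Z)\le\frac16(1-1/Q)^j$, then $Z$ agrees with a multilinear polynomial outside a $\beta(Z)$ fraction of $G^j$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

The slices obtained by fixing the last coordinate have average $\beta$-value at most $\beta(Z)$. So two of them have $\beta$-value at most $\beta(Z)Q/(Q-1)$. By induction, each agrees with a multilinear polynomial outside a $1/6$ fraction.

Interpolate these two polynomials linearly in the last coordinate, obtaining a multilinear polynomial $p$. Let $S=\{Z\ne p\}$ have density $\sigma$. A line in the last direction misses $S$ if $Z$ is affine on it and agrees with $p$ in both slices. Hence $\sigma\le\beta_j(Z)+1/3\le1/2$.

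An axis-parallel line on which $Z$ is affine contains $0$, $Q-1$ or $Q$ points of $S$. So the variance of the indicator of $S$ on such a line is at most $1/Q$ times its mean. On any other line the variance is at most $1/4$. The Efron–Stein inequality gives
$$\sigma/2\le\sigma(1-\sigma)\le\beta(Z)/4+m\sigma/Q .$$
Therefore $\sigma\le\beta(Z)$. ∎

### B.2 Proof of Lemma 9

We introduce a variable $Z(\xi)$ for each $\xi\in G^m$, intended to equal $\tilde z(\xi)$, and the variables $u_1,\dots,u_{n_1}$.

**Sum-check equations.** Consider a statement $\langle f,z\rangle=v$, where $f$ is a known integer vector and $v$ is an integer or a variable. For each word $\zeta$ over $G$ of length less than $m$, introduce three variables, the coefficients of a quadratic polynomial $g_\zeta$. Following [LFKN92], the equations for this statement at $\xi\in G^m$ are
$$\begin{aligned}
g_\emptyset(0)+g_\emptyset(1)&=v,\\
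g_{\xi_{\le i}}(0)+g_{\xi_{\le i}}(1)&=g_{\xi_{<i}}(\xi_i)\qquad(1\le i<m),\\
g_{\xi_{<m}}(\xi_m)&=\tilde f(\xi)\,Z(\xi).
\end{aligned}$$
They are linear, since $\tilde f(\xi)$ is a known integer. If the statement is true and $Z=\tilde z$, they are satisfied by
$$g^*_\zeta(\cdot)=\sum_{\zeta'\in\{0,1\}^{m-|\zeta|-1}}(\tilde f\tilde z)(\zeta,\cdot,\zeta').$$

Suppose instead that the statement is false, that the equations hold at $\xi$, and that $Z(\xi)=\tilde z(\xi)$. Then $g_\emptyset\ne g^*_\emptyset$, while the last polynomial takes the correct value at $\xi_m$. So for some $i$, the polynomials $g_{\xi_{<i}}$ and $g^*_{\xi_{<i}}$ are distinct but agree at $\xi_i$. This happens for at most a $2m/Q=0.02$ fraction of the points $\xi$.

**Rounds.** Take a quasi-polynomial prime $P$ at least twice the number of rows of $E$. Let $p_\alpha$ be the vectors of Lemma 5, with one entry per row of $E$. A *round* is a triple $(\xi,\alpha,j)$. Its equations are:

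- the vanishing of the second differences of $Z$ along each of the $m$ axis-parallel lines through $\xi$;
- the sum-check equations at $\xi$ for $\langle E^\top p_\alpha,z\rangle=\langle p_\alpha,e\rangle$;
- the sum-check equations at $\xi$ for $(Fz)_j=u_j$.

Each statement has its own polynomials $g_\zeta$, shared among all rounds that use it.

A round has polylogarithmically many equations, whose integer coefficients have polylogarithmically many bits and are efficiently computable. We rewrite them as three-term equations, using fresh variables for each round. The equation $w_0+w_0+w_0=0$ provides a zero, and $w+w'+w_0=0$ provides negation. Sums and integer multiples then follow by addition and repeated doubling.

By repeating equations, we give every round the same polylogarithmic number $R$ of them. Put $\gamma=\delta/(mR)$. Property 1 is immediate. Every round with index $j$ contains $u_j$, so $\nu(u_j)\ge1/(3Rn_1)\ge\gamma/n_1$. This is property 3.

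**Soundness.** Suppose that at most a $\gamma$ fraction of the equations is violated. Then at most a $\delta/m$ fraction of the rounds contains a violated equation, so $\beta(Z)\le\delta$. By Claim 3, there is a vector $z$ such that $Z=\tilde z$ outside a $0.01$ fraction of $G^m$. Every statement that is false for this $z$ therefore fails at no less than a $0.97$ fraction of the points $\xi$.

If $Ez\ne e$, then by Lemma 5 at least half of the statements indexed by $\alpha$ are false. More than a $0.48$ fraction of the rounds would fail, which is impossible. So $Ez=e$. Likewise, $u_j\ne(Fz)_j$ for at most a $\delta/0.97\le2\delta$ fraction of the indices $j$. This proves property 2. ∎
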